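# Optimal Best-of-Both-Worlds Bounds for Bandits with Movement Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bandit learner that pays for moving between arms can attain logarithmic regret on stochastic losses and regret of order $T^{2/3}$ on adversarial ones. The best known guarantee for a single algorithm that does both is $\ln T/\Delta^2$ in place of $\ln T/\Delta$, even on i.i.d. losses. We show that this deterioration is unnecessary. For every movement metric, we give an algorithm that keeps the adversarial rate and has the optimal regret $O(\sum_a \ln T/\Delta_a)$ on i.i.d. losses, movement included. We also consider losses with constant gaps and a common baseline that drifts within an unknown range $\nu$. Up to logarithmic factors, the optimal regret is then $\sum_a 1/\Delta_a+\nu^2\Gamma$, where $\Gamma$ measures the spanning trees of the sets of near-optimal arms. The matching lower bound holds for each metric and gap profile.

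## 1 Introduction

Suppose that a production line can run in one of $K$ configurations, and that a changeover costs more the more two configurations differ. The defect rate depends on the configuration, and also on ambient conditions that affect all configurations alike. If these conditions are stable, the operator can try each configuration for a long stretch, and changeovers are negligible. If they drift, a long stretch confounds the configuration with the conditions, and the operator must alternate often. In the worst case, even the ranking of the configurations changes. The operator rarely knows which situation applies.

This is the bandit problem with movement costs. On i.i.d. losses with gaps $\Delta_a$, the optimal regret is of order $\sum_a\ln T/\Delta_a$, as it is when movement is free (Agrawal et al., 1988). On adversarial losses with unit switching costs, it is $\tilde\Theta(K^{1/3}T^{2/3})$ (Dekel et al., 2014).

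Rouyer et al. (2021) began the study of algorithms for both regimes at once, and Amir et al. (2022) obtained the best known bound. It has an extra factor $1/\Delta_{\min}$, so its worst case over i.i.d. instances is still $T^{2/3}$. Amir et al. also showed that a quadratic dependence on the gap is unavoidable in the stochastically constrained regime. That regime allows a drifting baseline, so their lower bound does not cover i.i.d. losses. Two questions remain: *must a robust algorithm pay more on i.i.d. losses*, and *what is the optimal regret under drift for a given set of gaps?*

We answer both. The table compares the bounds for unit switching costs and $T\ge K\ln^3T$. It uses $H_1=\sum_a\Delta_a^{-1}$ and $H_2=\sum_a\Delta_a^{-2}$, summed over the suboptimal arms.

| | Adversarial | I.i.d. | Stochastically constrained |
|---|---|---|---|
| Rouyer et al. (2021) | $K^{1/3}T^{2/3}$ | $K^{2/3}T^{1/3}H_1$ | $K^{2/3}T^{1/3}H_1$ |
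| Amir et al. (2022) | $K^{1/3}T^{2/3}$ | $H_1\ln T/\Delta_{\min}$ | $H_1\ln T/\Delta_{\min}$ |
| Corollary 7 | $K^{1/3}T^{2/3}$ | $\min\{H_1\ln T,\sqrt{KT\ln T}\}$ | $H_2\ln T$ |

### 1.1 Contributions

**(1) Optimal stochastic regret with an adversarial guarantee.** We transform any adversarial algorithm into one with regret $O(H_1\ln T)$ on i.i.d. losses. Its worst-case bound grows by a constant factor and an additive $O(\sqrt{KT\ln T})$.

**(2) Adaptation to the drift and the metric.** If the baseline drifts within a range $\nu$, we obtain regret $\tilde O(H_1+\nu^2\Gamma)$ without knowing $\nu$. To our knowledge, this is the first best-of-both-worlds bound that adapts to a general movement metric.

**(3) A lower bound for each instance.** Both terms are necessary, up to logarithmic factors, for every algorithm whose worst-case regret is small compared with $T\Delta_{\min}$.

Our guarantees hold in expectation, for a known horizon and an oblivious adversary. The logarithmic factors in the drift term do not match, and we have not optimized constants.

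### 1.2 Related Work

**Switching and movement costs.** Mini-batching gives $T^{2/3}$ regret with switching costs (Arora et al., 2012). Dekel et al. (2014) proved a nearly matching lower bound, and Gan (2026) sharpened the rate to $(T/\ln T)^{2/3}$. Koren et al. (2017) determined the minimax regret for general metrics up to logarithms. Our lower bound uses the multi-scale random walk of Dekel et al., as does that of Amir et al. We apply it to every cut of the arm set and combine the cuts through the moats used for Steiner trees (Goemans and Williamson, 1995).

**Best-of-both-worlds algorithms.** One approach uses a suitable regularizer (Wei and Luo, 2018; Zimmert and Seldin, 2021), and the earlier switching-cost algorithms follow it. We follow the other approach, which runs a stochastic algorithm until a test fails (Bubeck and Slivkins, 2012; Auer and Chiang, 2016). From Auer and Chiang we take two ideas: sampling an arm more often when it looks suspicious, and offsetting missed detections by negative regret. Their tests use isolated pulls, of order $\ln T/\Delta_a^2$ per arm. Our main task is to run such tests with only $\ln T/\Delta_a$ visits.

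**Estimation tools.** We importance-weight the difference between two arms so that their common baseline cancels, as Thune and Seldin (2018) and Eldowa et al. (2026) do under two-point feedback. Here the two arms are observed in different rounds. The analysis of our sampling rates uses a betting supermartingale (see Waudby-Smith and Ramdas, 2024).

## 2 Preliminaries

**The game.** There are $K\ge2$ arms, equipped with a known metric $\rho$ of diameter $D\le1$. Unit switching costs correspond to $\rho(a,a')=\mathbb 1\{a\ne a'\}$. The losses $\ell_1,\dots,\ell_T\in[0,1]^K$, with $T\ge2$, are chosen in advance, possibly at random. In round $t$ the learner plays $A_t$ and observes only $\ell_t(A_t)$. Its *cost* is $\ell_t(A_t)+\rho(A_{t-1},A_t)$, with no movement charged in round 1. The regret is
$$
\mathrm{Reg}_T=\max_a\ \mathbb E\sum_{t=1}^T\big(\ell_t(A_t)+\rho(A_{t-1},A_t)-\ell_t(a)\big).
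$$
We write $\lesssim$ for inequality up to a universal constant.

**Benign losses.** One condition covers all the benign regimes that we consider.

**Condition 1 (Constant gaps with drift $\nu$).** There are a vector $\Delta\in[0,1]^K$, an arm $a^*$ with $\Delta_{a^*}=0$, and a possibly random sequence $(\beta_t)$ with $\max_t\beta_t-\min_t\beta_t\le\nu\le1$. Given $\beta$, the vectors $\ell_t$ are independent and $\mathbb E[\ell_t(a)\mid\beta]=\beta_t+\Delta_a$.

I.i.d. losses have $\nu=0$, and $\nu=1$ is the stochastically constrained regime. Under Condition 1, the regret is the expectation of the *excess cost* $\sum_t(\Delta_{A_t}+\rho(A_{t-1},A_t))$.

**Complexity measures.** Let $\mathrm{MST}(S)$ be the length of a minimum spanning tree of a set $S$ of arms. Walking around this tree gives a closed tour of $S$ of length at most $2\,\mathrm{MST}(S)$, which we call a *short tour*. It follows that $\mathrm{MST}(S')\le2\,\mathrm{MST}(S)$ for $S'\subseteq S$. With $1/0=\infty$, define $\Delta_{\min}=\min_{a\ne a^*}\Delta_a$ and
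$$
H_1=\sum_{a\ne a^*}\frac1{\Delta_a},\qquad H_2=\sum_{a\ne a^*}\frac1{\Delta_a^2},\qquad \Gamma=\sup_{x>0}\frac{\mathrm{MST}(\{a:\Delta_a\le x\})}{x^2}.
$$
Always $\Gamma\le DH_2$. For unit switching costs, $\Gamma=\max_i i/\Delta_{(i)}^2$, where $\Delta_{(i)}$ is the $i$-th smallest gap among the arms other than $a^*$. In that case $H_2\le(1+\ln K)\Gamma$.

## 3 Lower Bound: The Price of a Drifting Baseline

We first identify the regret that a robust algorithm cannot avoid.

**Theorem 1.** *Fix a metric, a vector $\Delta\in[0,1/8]^K$ with a unique zero, and $\nu\in(0,1/2]$. Suppose that an algorithm has regret at most $B_0\le T\Delta_{\min}/16$ on every loss sequence.*

*(a) On some i.i.d. instance with gaps $\Delta$, its regret is at least $\frac{H_1}{18}\ln\frac{T\Delta_{\min}}{8B_0}$.*

*(b) On some instance satisfying Condition 1 with gaps $\Delta$ and drift $\nu$, its expected movement cost is $\gtrsim\nu^2\Gamma/\ln^3T$.*

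**Proof sketch.** Part (a) is the classical argument of Lai and Robbins (1985). For (b), take a set $S$ that excludes $a^*$ and contains an arm of gap at most $x$. Lowering all losses in $S$ by at most $2x$ changes the best arm. A multi-scale random walk in the baseline hides this change unless the learner crosses the boundary of $S$ about $\nu^2/x^2$ times. This holds for every cut of $\{a:\Delta_a\le x\}$, so the learner travels about $\nu^2/x^2$ times the length of a spanning tree of that set. Appendix A gives the proof.

**Consequences for the design.** An arm of gap $\varepsilon$ needs about $1/\varepsilon^2$ samples. The theorem asks that they be spread over $\nu^2/\varepsilon^2$ visits. We can also afford $1/\varepsilon$ visits, since the samples themselves cost that much. This points to visits of length $1/\max\{\varepsilon,\nu^2\}$.

## 4 Warm-up: Elimination with Long Visits

Set $L=\lceil5\ln T\rceil$. We assume $T\ge KL$, since otherwise all our upper bounds follow from $\mathrm{Reg}_T\le2T$. Let $v\in\{0\}\cup\{1,\frac12,\frac14,\dots\}$ be a guess for $\nu^2$. For a power of two $\varepsilon\le1$, define
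$$
b(\varepsilon)=\frac1{\max\{\varepsilon,v\}},\qquad n(\varepsilon)=\frac{2^{11}L}{\varepsilon^2},\qquad r(\varepsilon)=\frac{n(\varepsilon)}{b(\varepsilon)},\qquad \kappa(\varepsilon)=\frac{\varepsilon\, b(\varepsilon)}{2^{10}}.
$$
These are the length of a visit, the number of samples, the number of visits and a step size. They satisfy $\kappa\varepsilon r=2L$. Moreover, $r$ at least doubles when $\varepsilon$ is halved.

The following routine is phased elimination (Auer and Ortner, 2010) with a random order and a variance test.

> **Algorithm 1: Elimination with guess $v$**
>
> Initially all arms are active, $c=0$, and the leader is arbitrary. For each scale $\varepsilon=\frac12,\frac14,\dots$, run the following phase.
>
> 1. Fix a short tour of the active arms and perform $r(\varepsilon)$ *sweeps*. A sweep starts at a uniformly random active arm, follows the tour, and plays each active arm $b(\varepsilon)$ times.
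> 2. Let $y_{i,a}$ be the average loss of arm $a$ in sweep $i$. Let $\hat\mu_a$ and $q_a$ be the averages over $i$ of $y_{i,a}$ and $(y_{i,a}-c)^2$.
> 3. Raise an **alarm** if $q_a>2^9/b(\varepsilon)$ for some active arm.
> 4. Make a minimizer of $\hat\mu$ the leader and set $c=\min_a\hat\mu_a$. Eliminate every arm with $\hat\mu_a>c+5\varepsilon$.

The random start exposes all active arms to the same baseline in expectation. The variance test keeps the decisions valid even when the guess is too small.

**Lemma 2.** *Assume Condition 1, and run Algorithm 1 alone or within Algorithm 2 below. With probability $1-O(T^{-3})$, the following hold up to round $T$.*

*(a) Until the first alarm, $a^*$ is active. In the phase of scale $\varepsilon$, active arms have $\Delta_a\le14\varepsilon$, the arms eliminated have $\Delta_a>3\varepsilon$, and the new leader has gap at most $2\varepsilon$.*

*(b) If $\nu^2\le v$, Algorithm 1 raises no alarm.*

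The proof is in Appendix B. The routine offers no protection against an adversary, who can improve an arm after its elimination.

## 5 Auditing with Few Moves

We now interleave Algorithm 1 with an *auditor*. It keeps an unbiased estimate $\hat R_a$ of the regret against each arm, and raises an alarm before this estimate can substantially exceed a budget. Safety then follows from unbiasedness alone. The difficulty is to avoid false alarms while visiting eliminated arms rarely.

For this purpose each eliminated arm has a *stake* $Z_a$, which is part of our estimated lead over it. The arm is audited with probability inversely proportional to its stake, so an audit changes the stake multiplicatively.

Consider i.i.d. losses and an arm of gap about $\varepsilon$. After a visit of length $1/\varepsilon$, its difference from the leader has mean and second moment both of order $\varepsilon$. We can therefore risk a constant fraction of the stake on each visit, and its logarithm grows by about $\varepsilon$ on average. After $O(\ln T/\varepsilon)$ visits, the stake is so large that audits effectively cease.

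Fix a *fallback* algorithm whose regret is at most a known $B_0$ on every loss sequence of length $T$. Let $\gamma$ be the power of two in $(\frac12\sqrt{KL/T},\sqrt{KL/T}]$, and set
$$
B=\max\{B_0,\ 2^{23}\sqrt{KTL}\},\qquad M=2K\,b(\gamma),\qquad h=2^{11}K/\gamma .
$$
Note that $M\le h\le2^{12}\sqrt{KT/L}$.

> **Algorithm 2: A stage with guess $v$**
>
> Start a fresh copy of Algorithm 1, and set $\hat R_a=0$ and $Z_a=h$ for all $a$. Divide time into *frames* of $M$ rounds. Give the first frame to Algorithm 1. In each later frame, proceed as follows.
>
> 1. Let $\hat a$ be the current leader. Call $a$ *far* if it has been eliminated at a scale $\varepsilon_a\ge\gamma$, and *close* otherwise. Set
> $$(p_a,b_a)=\big(1,\ b(\gamma)\big)\ \text{ if $a$ is close},\qquad (p_a,b_a)=\Big(\frac{M}{\kappa(\varepsilon_a)Z_a},\ b(\varepsilon_a)\Big)\ \text{ if $a$ is far}.$$
> 2. Draw $U$ uniformly from $[0,1]$ and let $S=\{a:U\le p_a\}$. List $S$ along a short tour, repeating each arm $b_a$ times. Play this list in cyclically consecutive rounds of the frame, from a uniformly random offset. Give the remaining rounds to Algorithm 1.
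> 3. For $a\in S$, let $Y_a$ be the average of its audit observations and let $X_a=Y_a-Y_{\hat a}$. For $a\notin S$, let $X_a=0$. For every arm, update
> $$\hat R_a\leftarrow\hat R_a+(\text{total cost of the frame})-M\big(Y_{\hat a}+X_a/p_a\big).$$
> 4. If this is the $j$-th frame in which $a$ is far, update
> $$Z_a\leftarrow\max\Big\{Z_a+\frac{MX_a}{p_a}-\frac{M\varepsilon_a}2,\ \ h+\frac{jM\varepsilon_a}{4L}\Big\}.$$
> 5. Raise an **alarm** if $\hat R_a+Z_a>B$ for some $a$, or if some arm has been audited more than $9r(\varepsilon_a)$ times while far.
>
> The stage ends immediately at the first alarm of either algorithm.

The procedure is well defined. The leader is close, so it belongs to $S$. The list has at most $Kb(\gamma)=M/2$ entries. Since $\kappa$ is nondecreasing, a far arm has $M/\kappa(\varepsilon_a)\le M/\kappa(\gamma)=h\le Z_a$, so $p_a\le1$. The shared variable $U$ and the rising floor in step 4 make arms of the same scale share their tours.

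The complete algorithm takes a grid of guesses $0=v_1<\dots<v_J=1$. It runs one stage for each guess, in increasing order. If the last stage raises an alarm, it runs the fallback for the remaining rounds. Define
$$
G=\min\{\Gamma\ln^3T,\ DH_2\ln T\}.
$$

**Theorem 3.** *For every metric of diameter at most one, the complete algorithm satisfies the following.*

*(a) On every loss sequence, $\mathrm{Reg}_T\le3JB$.*

*(b) Under Condition 1 with $\nu=0$, $\ \mathrm{Reg}_T\lesssim\min\{H_1\ln T,\sqrt{KT\ln T}\}$.*

*(c) Under Condition 1 with $\Delta_{\min}>0$, $\ \mathrm{Reg}_T\lesssim J(H_1\ln T+v_jG)$, where $v_j$ is the smallest guess with $v_j\ge\nu^2$.*

The theorem rests on three properties of a single stage, proved in Appendix C. Let $P$ denote the excess cost incurred during the stage.

**Lemma 4 (Safety).** *On every loss sequence, the expected regret of a stage against any fixed arm is at most $B+5M$.*

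**Lemma 5 (Cost).** *Under Condition 1, with probability $1-O(T^{-3})$, the following hold. If $\Delta_{\min}>0$, then $P\lesssim H_1\ln T+vG$. If $v=0$, then $P\le2^{22}\sqrt{KTL}$.*

**Lemma 6 (No false alarms).** *Assume Condition 1 and $\nu^2\le v$. With probability $1-O(T^{-3})$, the stage raises an alarm only if $P>B/2$.*

**Proof of Theorem 3.** (a) Given its starting time, the fallback has regret at most $B_0$, as is seen by padding the remaining losses with zeros. Moving to its first arm costs at most one. By Lemma 4, the total is at most $J(B+5M)+B_0+1\le3JB$.

(b) With probability $1-O(T^{-3})$, the first stage has $P\le B/2$ by Lemma 5, and so lasts until round $T$ by Lemma 6. Both bounds of Lemma 5 then apply to the whole game. The failure event contributes $O(1)$, since the excess cost is at most $2T$.

(c) Let $\bar P\lesssim H_1\ln T+v_jG$ be the bound of Lemma 5 for stage $j$. It also covers the earlier stages. If $\bar P\le B/2$, then with probability $1-O(JT^{-3})$ the algorithm never passes stage $j$ and has excess cost at most $J\bar P$. If $\bar P>B/2$, part (a) gives $\mathrm{Reg}_T\le6J\bar P$. ∎

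## 6 Application: Switching Costs and General Metrics

For unit switching costs, Rouyer et al. (2021) give a fallback with $B_0\lesssim K^{1/3}T^{2/3}+\sqrt{KT}$. We use the grid $\{0,1\}$.

**Corollary 7.** *For unit switching costs and $T\ge K\ln^3T$, a single algorithm satisfies*
$$
\mathrm{Reg}_T\lesssim\begin{cases}K^{1/3}T^{2/3}&\text{on every loss sequence},\\ \min\{H_1\ln T,\sqrt{KT\ln T}\}&\text{on i.i.d. losses},\\ H_2\ln T&\text{under Condition 1}.\end{cases}
$$

By Theorem 1(a), the bound $H_1\ln T$ is optimal up to a constant as $T$ grows. By Theorem 1(b), the last bound is optimal up to logarithmic factors for unrestricted drift. It is never worse than $H_1\ln T/\Delta_{\min}$. It is better by a factor of order $\sqrt K$ when one arm has gap $\Delta_{\min}$ and the other suboptimal arms have gap $\sqrt K\Delta_{\min}$. Any sharper fallback can be substituted without affecting the last two bounds.

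For a general metric, let $\mathcal C=\sup_{0<\varepsilon<1}\varepsilon N(\varepsilon)$, where $N(\varepsilon)$ is the covering number at radius $\varepsilon$. Koren et al. (2017) give a fallback with $B_0=\tilde O(\sqrt{KT}+\mathcal C^{1/3}T^{2/3})$, and show that this is minimax optimal up to logarithms. We use the grid $\{0\}\cup\{2^{-i}:0\le i\le\lceil\log_2T\rceil\}$.

**Corollary 8.** *For every metric of diameter at most one, a single algorithm satisfies*
$$
\mathrm{Reg}_T=\begin{cases}\tilde O(\sqrt{KT}+\mathcal C^{1/3}T^{2/3})&\text{on every loss sequence},\\ O(\min\{H_1\ln T,\sqrt{KT\ln T}\})&\text{on i.i.d. losses},\\ O(H_1\ln^2T+\nu^2\Gamma\ln^4T)&\text{under Condition 1}.\end{cases}
$$

**Proof.** Apply Theorem 3 with $J\lesssim\ln T$ and $v_j\le2\nu^2+1/T$. If $\Delta_{\min}\ge1/T$, then $G/T\le H_1\ln T$. Otherwise $H_1>T$ and the last bound is trivial. ∎

For example, place the arms in $[0,1]$ and give all suboptimal arms the gap $\varepsilon$. Then $H_1=(K-1)/\varepsilon$ and $\Gamma\le1/\varepsilon^2$. Drift therefore costs only logarithmic factors when $\nu^2\le K\varepsilon$. With unit switching costs, the corresponding threshold is $\nu^2\le\varepsilon$.

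## References

- R. Agrawal, M. Hegde and D. Teneketzis. Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost. *IEEE Trans. Automatic Control*, 1988.
- I. Amir, G. Azov, T. Koren and R. Livni. Better best of both worlds bounds for bandits with switching costs. *NeurIPS*, 2022.
- R. Arora, O. Dekel and A. Tewari. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.
- P. Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. *COLT*, 2016.
- P. Auer and R. Ortner. UCB revisited: improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 2010.
- S. Bubeck and A. Slivkins. The best of both worlds: stochastic and adversarial bandits. *COLT*, 2012.
- N. Cesa-Bianchi, Y. Mansour and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 2007.
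- O. Dekel, J. Ding, T. Koren and Y. Peres. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.
- K. Eldowa, T. Rahier, A. Cablant, P. Mertikopoulos and P. Gaillard. Leveraging similarities in multi-armed bandits. arXiv:2606.23414, 2026.
- C. Gan. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.
- M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Computing*, 1995.
- T. Koren, R. Livni and Y. Mansour. Multi-armed bandits with metric movement costs. *NeurIPS*, 2017.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.
- C. Rouyer, Y. Seldin and N. Cesa-Bianchi. An algorithm for stochastic and adversarial bandits with switching costs. *ICML*, 2021.
- T. S. Thune and Y. Seldin. Adaptation to easy data in prediction with limited advice. *NeurIPS*, 2018.
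- I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.
- C.-Y. Wei and H. Luo. More adaptive algorithms for adversarial bandits. *COLT*, 2018.
- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix A. Proofs of Section 3

Let $E$ be the event that $a^*$ is played at least $T/2$ times. For a nonempty set $S\not\ni a^*$, put $\Delta_S=\min_{a\in S}\Delta_a$. We compare an instance $\mathbb P$ with gaps $\Delta$ to an instance $\mathbb Q$ in which the means of all arms of $S$ are lowered by $2\Delta_S$. Under $\mathbb Q$, the arm $a^*$ has gap $\Delta_S$. The assumed regret bound therefore gives
$$
\max\{\mathbb P(E^c),\ \mathbb Q(E)\}\le\frac{2B_0}{T\Delta_{\min}}\le\frac18. \tag{1}
$$

**Proof of Theorem 1(a).** Use independent Bernoulli losses with means $\frac12+\Delta_a$, and take $S=\{a\}$. Each pull of $a$ contributes at most $4\Delta_a^2/(\frac14-\Delta_a^2)\le18\Delta_a^2$ to the divergence between the transcripts. The Bretagnolle–Huber inequality states that $\mathbb P(E^c)+\mathbb Q(E)\ge\frac12e^{-\mathrm{KL}}$. With (1), it shows that $a$ is pulled at least $\ln(T\Delta_{\min}/(8B_0))/(18\Delta_a^2)$ times in expectation. Multiply by $\Delta_a$ and sum. ∎

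**Proof of Theorem 1(b).** *The instance.* Let $w=\lfloor\log_2T\rfloor+1$ and $\sigma^2=\nu^2/(8w\ln(32T))$. Let $\pi(t)$ be $t$ minus the largest power of two dividing $t$. Define $W_0=0$ and $W_t=W_{\pi(t)}+z_t$, where the $z_t$ are independent $N(0,\sigma^2)$ variables.

Each $W_t$ is a sum of at most $w$ increments, so $\Pr(\max_t|W_t|>\nu/2)\le1/16$. The intervals $(\pi(t),t]$ are distinct dyadic intervals, so each round lies in at most $w$ of them.

Let $\ell_t(a)=\frac12+\mathrm{clip}(W_t)+\theta_a$, where $W_t$ is clipped to $[-\nu/2,\nu/2]$. Take $\theta=\Delta$ under $\mathbb P$ and $\theta=\Delta-2\Delta_S\mathbb 1_S$ under $\mathbb Q$. All losses lie in $[0,1]$. The instance $\mathbb P$ satisfies Condition 1 and does not depend on $S$.

*One cut.* Let $N$ be the expected number of moves under $\mathbb P$ that cross the boundary of $S$. The two instances agree until $S$ is visited, so $\mathbb P(E\text{ and no visit to }S)\le\mathbb Q(E)\le1/8$. Hence both $a^*$ and $S$ are visited with probability at least $3/4$, and $N\ge3/4$.

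Let $E'$ be the event that $E$ holds and there are at most $8N$ crossings. By (1) and Markov's inequality, $\mathbb P(E')-\mathbb Q(E')\ge5/8$. Now remove the clipping in both instances, extending the algorithm arbitrarily to real observations. The difference remains at least $1/2$.

Stop the transcript when crossing number $\lfloor8N\rfloor+1$ is made, before the next observation. The stopped transcript determines $E'$. By Pinsker's inequality, the divergence between its two laws is at least $1/2$.

For the following calculation, set $A_0=a^*$ and $O_0=\frac12$. The observation in round $t$ is
$$O_t=O_{\pi(t)}+\theta_{A_t}-\theta_{A_{\pi(t)}}+z_t.$$
It contributes $2\Delta_S^2/\sigma^2$ to the divergence if exactly one of $A_t$ and $A_{\pi(t)}$ lies in $S$, and zero otherwise. The first case requires a crossing in $(\pi(t),t]$, where we count a possible extra crossing in round 1. Thus
$$
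\frac12\le(8N+1)\,w\,\frac{2\Delta_S^2}{\sigma^2}\le\frac{20Nw\Delta_S^2}{\sigma^2},\qquad\text{so}\qquad N\ge\frac{N_0}{\Delta_S^2}\quad\text{with } N_0=\frac{\sigma^2}{40w}. \tag{2}
$$

*Combining the cuts.* Fix $x>0$ and let $\mathcal X=\{a:\Delta_a\le x\}$. Consider a cut with points of $\mathcal X$ on both sides. Applying (2) to the side without $a^*$ shows that it is crossed at least $N_0/x^2$ times in expectation.

For $u>0$, join the points of $\mathcal X$ at distance at most $2u$, and let $C_1,\dots,C_{k(u)}$ be the connected components. The sets $S_i(u)=\{a:\rho(a,C_i)\le u\}$ are disjoint. When $k(u)\ge2$, each of them cuts $\mathcal X$. Their expected crossings therefore total at least $(k(u)-1)N_0/x^2$. By Kruskal's algorithm, $\int_0^\infty(k(u)-1)\,du=\mathrm{MST}(\mathcal X)/2$.

Suppose that a move from $a$ to $a'$ leaves some $S_i(u)$. Then $u\ge\rho(a,\mathcal X)$, and a nearest point of $\mathcal X$ to $a$ lies in $C_i$. Since $a'\notin S_i(u)$, we also have $u<\rho(a,\mathcal X)+\rho(a,a')$. So this happens for a set of values $u$ of measure at most $\rho(a,a')$, and the same holds for entering.

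Integrating over $u$, twice the expected movement is at least $N_0\,\mathrm{MST}(\mathcal X)/(2x^2)$. Taking the supremum over $x$ gives expected movement at least $N_0\Gamma/4$. ∎

## Appendix B. Proofs of Section 4

The following conventions apply whenever Condition 1 is assumed. We condition on $\beta$ and on the history before the stage. We extend the losses beyond $T$ by independent copies of $\ell_T$, and apply concentration inequalities to the run in which alarms are ignored. The actual stage is a prefix of this run. Inequalities (C0) to (C3) are stated in Appendix D. We use them $O(KT)$ times, so the total failure probability is $O(KTe^{-L})=O(T^{-3})$.

**Proof of Lemma 2.** The rounds are independent, and each is assigned either to Algorithm 1 or to the auditor. We may therefore let the two read from independent copies of the loss table without changing the law of the run.

Condition on the auditor's table and random draws, and on the history before a phase of scale $\varepsilon$. The audit schedule depends on Algorithm 1 only through its completed phases. Hence the rounds of every sweep of this phase are now fixed.

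The visit to an active arm $a$ is uniform among the slots of a sweep. So $y_{i,a}$ has conditional mean $\Delta_a$ plus the average of $\beta$ over that sweep. Let $\bar\beta$ be the average of $\beta$ over the rounds of the phase. Applying (C1) to $\pm(y_{i,a}-c)$ gives
$$
|\hat\mu_a-\bar\beta-\Delta_a|\le\kappa q_a+\frac L{\kappa r}=\kappa q_a+\frac\varepsilon2 .
$$
If the variance test is passed, the right-hand side is at most $\varepsilon$.

(a) Suppose that $a^*$ is active and the test is passed. Then the new value of $c$ is within $\varepsilon$ of $\bar\beta$, and so $|\hat\mu_a-c-\Delta_a|\le2\varepsilon$ for every active arm. It follows that $a^*$ survives and that the leader has gap at most $2\varepsilon$. Eliminated arms have gap above $3\varepsilon$, and survivors have gap at most $7\varepsilon=14(\varepsilon/2)$. The bound $\Delta_a\le14\varepsilon$ is trivial in the first phase, so induction proves (a).

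(b) Suppose that there has been no alarm before the phase. Then $\Delta_a\le14\varepsilon$ for active arms, and $c$ is within $2\varepsilon$ of $[\min_t\beta_t,\max_t\beta_t]$. Given the start of sweep $i$, the variable $y_{i,a}$ has variance at most $1/(4b)$ and mean within $\nu+16\varepsilon$ of $c$. Since $\nu^2\le v\le1/b$ and $\varepsilon^2\le1/(2b)$,
$$
\mathbb E(y_{i,a}-c)^2\le\frac{1/4+(1+16/\sqrt2)^2}{b}\le\frac{152}b .
$$
By (C2), $q_a\le304/b+L/r\le305/b$, and the test is passed. ∎

## Appendix C. Proofs of Section 5

### C.1 Proof of Lemma 4

Fix the losses and pad them with zeros beyond $T$. The audit schedule is drawn at the start of a frame. Thus $Y_a$ and $X_a$ are defined even if the frame is interrupted. For the analysis, perform step 3 also for an interrupted frame, using the cost actually paid.

Given the past and $S$, each audit observation falls in a uniformly random round of the frame. Also, $a\in S$ with probability $p_a$. Therefore
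$$
\mathbb E\big[M(Y_{\hat a}+X_a/p_a)\mid\text{past}\big]=\sum_{t\in\text{frame}}\ell_t(a).
$$
Whether a frame begins is determined by the past. So the final value of $\hat R_a$ has the same expectation as the cost paid in the audited frames minus the full loss of $a$ in those frames. The first frame adds at most $2M$ to the regret. The unplayed part of the last frame adds at most $M$.

Whenever an audited frame begins, $\hat R_a+Z_a\le B$. During the frame, $\hat R_a$ increases by at most $2M+M/p_a\le2M+Z_a$. Its final value is thus at most $B+2M$, and the expected regret is at most $B+5M$. ∎

### C.2 Proof of Lemma 5

Work on the event of Lemma 2. For every arm, let $\varepsilon_a$ be the scale of the last phase of the stage in which it is active. Then $\Delta_a\le14\varepsilon_a$. A *trip* is a sweep or the audit of one frame. The set $S$ of arms of a trip always contains $a^*$.

*Counting visits.* We claim that
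$$
\text{arm $a$ belongs to at most $14r(\varepsilon_a)$ trips and is pulled at most $14n(\varepsilon_a)$ times.} \tag{3}
$$
By geometric summation, sweeps account for at most $2r(\varepsilon_a)$ trips and $2n(\varepsilon_a)$ pulls. By step 5, audits while $a$ is far account for at most $10r(\varepsilon_a)$ trips and $10n(\varepsilon_a)$ pulls. It remains to bound the number $F$ of audited frames in which $a$ is close.

If $\varepsilon_a\ge\gamma$, then $a$ is still active when the last of these frames begins. By that time Algorithm 1 has received at least $FM/2=FKb(\gamma)$ rounds and used at most $2Kn(\varepsilon_a)$. Hence $Fb(\gamma)\le2n(\varepsilon_a)$, and $F\le2r(\varepsilon_a)$ because $b(\gamma)\ge b(\varepsilon_a)$.

If $\varepsilon_a<\gamma$, then $F\le T/M$ and $T\le KL/\gamma^2$ give $Fb(\gamma)\le n(\gamma)\le n(\varepsilon_a)$. Also $F\le r(\gamma)\le r(\varepsilon_a)$. This proves (3).

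The gaps paid during the stage consequently sum to at most
$$
196\cdot2^{11}L\sum_{a\ne a^*}\frac1{\varepsilon_a}\ \lesssim\ H_1L. \tag{4}
$$

*Movement.* First consider the walk of Algorithm 1 alone. A sweep of $S$, together with the move to the start of the next sweep, costs at most $3\,\mathrm{MST}(S)$.

An audit of $S$ inserts at most two contiguous pieces into this walk. The next arm that Algorithm 1 would play after a piece was active at the start of the frame, so it lies in $S$. By the triangle inequality, the piece adds at most the length of a closed walk from that arm through the piece. This is at most $2\,\mathrm{MST}(S)+2\,\mathrm{diam}(S)\le4\,\mathrm{MST}(S)$. Including the move into the stage,
$$
\text{movement}\le1+8\sum_{\text{trips}}\mathrm{MST}(S). \tag{5}
$$
Since $\mathrm{MST}(S)\le D(|S|-1)$, claim (3) gives
$$
\sum_{\text{trips}}\mathrm{MST}(S)\le14D\sum_{a\ne a^*}r(\varepsilon_a)\lesssim H_1L+vDH_2L. \tag{6}
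$$

*The bound in terms of $\Gamma$.* Let $S'=\{a^*\}\cup\{a\in S:\varepsilon_a\le v\}$. Then $\mathrm{MST}(S)\le\mathrm{MST}(S')+|S\setminus S'|$. An arm with $\varepsilon_a>v$ has $r(\varepsilon_a)=2^{11}L/\varepsilon_a$. By (3), the terms $|S\setminus S'|$ therefore sum to $O(H_1L)$.

If $S'\ne\{a^*\}$, assign the trip to the largest scale $\varepsilon\le v$ of an arm in $S'\setminus\{a^*\}$. Then $S'\subseteq\{a:\Delta_a\le14\varepsilon\}$, so $\mathrm{MST}(S')\le392\,\varepsilon^2\Gamma$.

The arms of scale $\varepsilon$ take part in the same sweeps and are close in the same frames. These make up at most $4r(\varepsilon)$ trips. After these arms have been far for $j\ge1$ frames, the floor in step 4 ensures that all of them have
$$p_a\le\frac{4L}{\kappa(\varepsilon)\varepsilon j}=\frac{2r(\varepsilon)}j.$$
So the next frame audits one of them only if $U\le2r(\varepsilon)/j$. By (C2), this occurs $O(r(\varepsilon)L)$ times with probability at least $1-e^{-L}$.

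For $\varepsilon\le v$ we have $r(\varepsilon)=2^{11}Lv/\varepsilon^2$. Each scale thus contributes $O(v\Gamma L^2)$, and there are $O(L)$ scales. Together with (4), (5) and (6), this proves the first assertion.

*The case $v=0$.* The explicit bounds in (4), (5) and (6) give $P\le2^{20}L\sum_a1/\varepsilon_a$. Every arm with $\varepsilon_a<1/2$ completed the phase of scale $2\varepsilon_a$. The sum of $L/\varepsilon_a^2$ over these arms is therefore at most $T$. By Cauchy–Schwarz and $T\ge KL$,
$$\sum_a\frac1{\varepsilon_a}\le2K+\sqrt{KT/L}\le3\sqrt{KT/L}.$$
Hence $P\le2^{22}\sqrt{KTL}$. ∎

### C.3 Proof of Lemma 6

Lemma 2(b) excludes an alarm of Algorithm 1. It remains to consider the two tests of step 5.

*A supermartingale.* Fix a far arm $a$. Write $\varepsilon=\varepsilon_a$, and let $b,r,\kappa$ be the values at this scale. Number its far frames by $j=1,2,\dots$. Let $Z_j$ be its stake after frame $j$, with $Z_0=h$. Let $X_j$ and $p_j$ be the values of $X_a$ and $p_a$ in frame $j$, and let $I_j=\mathbb 1\{a\in S\}$. Since $M=\kappa p_jZ_{j-1}$, step 4 reads
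$$
Z_j=\max\{\tilde Z_j,h_j\},\qquad \tilde Z_j=Z_{j-1}(1+\xi_j),\qquad \xi_j=\kappa\Big(X_j-\frac{p_j\varepsilon}2\Big),\qquad h_j=h+\frac{jM\varepsilon}{4L}.
$$

Let $g=\Delta_a-\Delta_{\hat a}$, which is determined at the start of the frame. We stop the process if $g\notin[\varepsilon,14\varepsilon]$. On the event of Lemma 2, this does not happen during the stage.

Given $S\ni a$ and the offset, $X_j$ has variance at most $1/(2b)$ and mean $g+\delta$. Here $|\delta|\le\nu$, and $\delta$ averages to zero over the offset. Writing $\mathbb E_j$ for expectation given the past,
$$
\mathbb E_jX_j=p_jg,\qquad \mathbb E_jX_j^2\le p_j\Big(g^2+\nu^2+\frac1{2b}\Big)\le\frac{100p_j}b .
$$
As $g\ge\varepsilon$, it follows that
$$
\mathbb E_j\xi_j\ge\frac{\kappa\varepsilon p_j}2,\qquad \mathbb E_j\xi_j^2\le\kappa^2\,\mathbb E_jX_j^2\le\frac{\kappa\varepsilon p_j}8 .
$$
Put $u=\kappa\varepsilon/8$. Since $|\xi_j|\le1/4$ and $u\le1/2$,
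$$
\mathbb E_j\frac{e^{uI_j}}{1+\xi_j}\le\mathbb E_j\big[1-\xi_j+2\xi_j^2+2uI_j\big]\le1 .
$$
By (C0), with probability at least $1-e^{-L}$,
$$
\sum_{i\le j}\ln(1+\xi_i)\ \ge\ u\sum_{i\le j}I_i-L\qquad\text{for all } j. \tag{7}
$$
We will also use the identity
$$
\ln\frac{Z_j}h=\sum_{i\le j}\ln(1+\xi_i)+\sum_{i\le j}\ln\frac{Z_i}{\tilde Z_i}, \tag{8}
$$
in which the terms of the last sum are nonnegative.

*The number of audits.* With probability at least $1-Te^{-L}$, every frame has $U\ge e^{-L}$. On this event, an audit of $a$ in frame $j+1$ implies $Z_j=M/(\kappa p_{j+1})\le he^L$. Then (7) and (8) give $\sum_{i\le j}I_i\le2L/u=8r$. So $a$ is audited at most $8r+1\le9r$ times while far, and the second test never fails.

*The effect of the floor.* Consider a frame $j$ completed by round $T$. Let $i\le j$ be the last frame with $Z_i>\tilde Z_i$, if there is one. Then $Z_i=h_i\le he^L$. Applying (7) and (8) at $i$ shows that the last sum in (8), which is the same at $i$ and at $j$, is at most $2L$.

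Whenever $Z_i>\tilde Z_i$, we have $Z_i-\tilde Z_i\le h_i\ln(Z_i/\tilde Z_i)$. The floor has therefore added at most $2Lh_j$ to the stake in total. With $V_a=\sum_{i\le j}MX_i/p_i$, we obtain
$$
Z_j\le h+V_a-\frac{jM\varepsilon}2+2Lh_j\le V_a+3Lh. \tag{9}
$$
For an arm that has never been far, (9) holds with $V_a=0$.

*The budget.* In each audited frame, let $a'=a$ if $a$ is close and $a'=\hat a$ if $a$ is far. Let $\bar\beta$ be the average baseline of the frame. Step 3 gives
$$
\hat R_a+V_a=\sum_{\text{frames}}(\text{cost}-MY_{a'})\le P+\sum_t\big(\ell_t(A_t)-\beta_t-\Delta_{A_t}\big)+\sum_{\text{frames}}M\big(\bar\beta+\Delta_{a'}-Y_{a'}\big),
$$
where the sums run over the audited frames completed so far and their rounds.

The terms of the sum over $t$ are conditionally centered and sub-Gaussian with variance proxy $1/4$. The terms of the last sum are also conditionally centered. Hoeffding's lemma, applied first to the observations and then to the offset, gives them the variance proxy
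$$M^2\Big(\frac1{4b(\gamma)}+\frac{\nu^2}4\Big)\le\frac{M^2}{2b(\gamma)}=MK.$$
There are at most $T/M$ completed frames. By (C3), the two sums together never exceed $3\sqrt{KTL}$. Combining this with (9), at the end of every frame
$$
\hat R_a+Z_a\le P+3\sqrt{KTL}+3Lh\le P+2^{14}\sqrt{KTL}\le P+B/2 .
$$
The first test can thus fail only if $P>B/2$. ∎

## Appendix D. Concentration Tools

Let $(x_i)$ be an adapted sequence, and let $\mathbb E_i$ denote expectation given the past. Each of the following standard statements holds with probability at least $1-e^{-L}$, simultaneously for all partial sums.

- **(C0)** If $\mathbb E_ie^{x_i}\le1$, then $\sum x_i\le L$.
- **(C1)** If $|x_i|\le1$ and $0<\kappa\le1/2$, then $\sum(x_i-\mathbb E_ix_i)\le\kappa\sum x_i^2+L/\kappa$.
- **(C2)** If $x_i\in[0,1]$, then $\sum x_i\le2\sum\mathbb E_ix_i+L$.
- **(C3)** If there are at most $N$ terms and $\mathbb E_ie^{\lambda x_i}\le e^{\lambda^2s^2/2}$ for all $\lambda$, then $\sum x_i\le s\sqrt{2NL}$.

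Statement (C0) is Ville's inequality, and it implies the others. For (C1), apply it to $\kappa(x_i-\mathbb E_ix_i)-\kappa^2x_i^2$, using $e^{y-y^2}\le1+y$ for $y\ge-1/2$ (Cesa-Bianchi et al., 2007). For (C2), apply it to $x_i-2\mathbb E_ix_i$, using $e^y\le1+2y$ on $[0,1]$. For (C3), apply it to $\lambda x_i-\lambda^2s^2/2$ with $\lambda=\sqrt{2L/(Ns^2)}$.
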